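# MORE DATA, MORE LOCAL MINIMA: THE LANDSCAPE OF VOLUME OPTIMIZATION-BASED BOUNDED COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounded component analysis recovers $k$ sources by enclosing $n$ observations in a parallelotope of minimum volume. For random sources that attain their bounds, $O(k)$ samples make the global optimum correct, and with unlimited data every local optimum is global. We ask how many samples it takes for the spurious local optima to disappear, and show that the answer is $\exp(k^{1-o(1)})$. For most of the way, more data creates more of them: for $k^C\le n\le\exp(k^{0.9})$, the number of strict local minima is $(\log n)^{\Theta(k^2)}$ with high probability. The proof plants an exact local minimum in the data in a way that no statistical test can detect.

## 1 INTRODUCTION

Anonymous (n.d.) treats several latent component analyses as maximizing the volume of an unmixing matrix. Its first example is bounded component analysis (BCA),

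$$\underset{W\in\mathbb R^{k\times k}}{\text{minimize}}\quad-\log|\det W|\qquad\text{subject to}\quad|(WX)_{ij}|\le1\ \text{ for all }i,j,\tag{1}$$

where $X=A_\natural S_\natural\in\mathbb R^{k\times n}$ and $A_\natural$ is invertible. We fix $p\in[0,1)$ and let the entries of $S_\natural$ be independent. Each is a random sign with probability $p$ and is uniform on $[-1,1]$ otherwise. That paper uses two such models:

- $p=0$ is the prior for which (1) is the maximum likelihood estimator.
- $p=1/2$ generates its experiments, in which Frank–Wolfe sometimes fails on BCA.

Replacing $W$ by $WA_\natural$, we assume $A_\natural=I$. We write $\mu$ for the law of a column and $\sigma^2$ for the variance of an entry.

A local minimizer is *spurious* if it is not global. It is *sharp* if the objective grows at least linearly around it on the feasible set. Minimizers are counted up to signed row permutations. "With high probability" (w.h.p.) and $o(1)$ refer to $k\to\infty$. The positive constants $c,C$ may change from line to line and do not depend on $k$ or $n$. Unmarked norms are Euclidean or spectral.

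### 1.1 IDENTIFIABILITY AND LOCAL OPTIMALITY

The two ends of the range of $n$ are understood. Sufficiently scattered sources make the global optimum correct (Tatli & Erdogan, 2021; Hu & Huang, 2023). The population problem has no spurious local optimum (Pham & Vrins, 2006). In our model these facts read as follows; §D has short proofs.

**Proposition 1.1.** *Let $p>0$. If $n\ge Ck$, then w.h.p. the global minimizers of (1) are exactly the signed permutation matrices. If $n\ge k(2/p)^k$, then w.h.p. there are no other local minimizers.*

For many smooth losses, polynomially many samples transfer the population landscape to the empirical one. One might therefore expect a moderate amount of extra data to remove the spurious minima of (1). How much is really needed?

### 1.2 THIS PAPER

We prove three results, collected in Theorem 3.5.

1. **Spurious minima last until $n$ is nearly exponential.** For $k^C\le n\le\exp(ck/\sqrt{\log k})$, w.h.p. the number of spurious sharp local minimizers is at least
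$$\Big(c\min\Big\{\sqrt{\log n},\ \frac k{\log n}\Big\}\Big)^{k(k-1)/2}.\tag{2}$$

2. **Their number grows with the data.** W.h.p. there are at most $(C\log n)^{3k^2/2}$ strict local minimizers. Hence the count is $(\log n)^{\Theta(k^2)}$ for $k^C\le n\le\exp(k^{0.9})$.

3. **They occur near almost every rotation.** For $k^C\le n\le\exp(ck^{2/3})$, a random orthogonal matrix is w.h.p. within $C\sqrt{\log k/\log n}$ of a rescaled spurious local minimizer.

A local minimum is an exact balance: every facet of the parallelotope must rest on samples that surround its center. We produce this balance by inserting $k^2$ samples and deleting those outside the parallelotope. We then show that the modification barely changes the distribution of the data.

## 2 PLANTING IN A POISSON PROCESS

Let $\omega$ be a Poisson process with finite diffuse intensity $\lambda$. Write $\omega^{(j)}$ for its ordered $j$-tuples of distinct points. The Mecke formula (Last & Penrose, 2017) states that for $\Phi\ge0$,
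$$\mathbb E\sum_{x\in\omega^{(j)}}\Phi(x,\omega\setminus x)=\int\mathbb E\,\Phi(x,\omega)\,d\lambda^j(x).$$

A *planting* is a random experiment that either fails or returns a set $\Xi$ of $N$ points, together with a region $B_\Xi$ determined by $\Xi$. We say it is *dominated by* a bounded function $\phi$ if, for all $j\ge1$ and $\Phi\ge0$,
$$\mathbb E\Big[1_{\rm success}\sum_{y\in\Xi^{(j)}}\Phi(y)\Big]\le\int\Phi(y)\prod_{l=1}^j\phi(y_l)\,d\lambda^j(y).\tag{3}$$
In that case the law of $\Xi$, randomly ordered and restricted to success, has a symmetric density $f$ with respect to $\lambda^N$. Define
$$L(\omega)=\sum_{x\in\omega^{(N)}}f(x)\,e^{\lambda(B_x)}\,1\{(\omega\setminus x)\cap B_x=\emptyset\}.$$

**Theorem 2.1.** *$\mathbb EL$ equals the probability of success. If two plantings are dominated by $\phi$ and $\phi'$, and their regions always satisfy $\lambda(B\cap B')\le\Gamma$, then*
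$$\mathbb E[LL']\le\exp\Big(\Gamma+\int\phi\phi'\,d\lambda\Big).$$

*Proof.* Conditioning $\omega$ to avoid a region is the same as deleting its points there. The Mecke formula therefore gives
$$\mathbb E[L'(\omega)\Phi(\omega)]=\int f'(x')\,\mathbb E\,\Phi\big((\omega\setminus B'_{x'})\cup x'\big)\,d\lambda^N(x').\tag{4}$$
Taking $\Phi=1$ proves the first claim.

Now take $\Phi=L$, and sort the tuples $x$ by the number $j$ of points they share with $x'$. Apply the Mecke formula to the other $N-j$ points. Discard the requirement that these avoid $B'_{x'}$, and the requirement that the unused points of $x'$ avoid $B_x$. Since
$$e^{\lambda(B_x)}\,\mathbb P\{(\omega\setminus B'_{x'})\cap B_x=\emptyset\}=e^{\lambda(B_x\cap B'_{x'})}\le e^\Gamma,$$
the inner expectation in (4) is at most
$$e^\Gamma\sum_{j=0}^N\ \sum_{y\in x'^{(j)}}\binom Nj\int f(y,z)\,d\lambda^{N-j}(z)\ \le\ e^\Gamma\sum_{j=0}^N\frac1{j!}\sum_{y\in x'^{(j)}}\prod_l\phi(y_l),$$
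by (3). Integrate over $x'$ and apply (3) to the second planting. The result is at most $e^\Gamma\sum_j(\int\phi\phi'\,d\lambda)^j/j!$. □

**Remark.** By (4), $L$ is the likelihood ratio of the modified process. The inserted points may depend on one another in any way, provided (3) holds. This allows us to select them by solving a nonconvex problem.

## 3 LOCAL MINIMA OF BOUNDED COMPONENT ANALYSIS

Generate the data as the first $n$ arrivals of a Poisson process with intensity $n\mu\otimes dt$ on $[-1,1]^k\times[0,\infty)$. Let $\omega$ and $\lambda$ be the process and its intensity restricted to times $t\le2$. We identify subsets of the cube with their cylinders, so $\lambda(T)=2n\mu(T)$.

For invertible $W$, let $w_i^\top$ be its rows and $v_i$ the columns of $W^{-1}$. A set of timed points *certifies* $W$ if:

- all its points satisfy $\|Ws\|_\infty\le1$;
- each $v_i$ is a combination, with strictly positive coefficients, of $k$ linearly independent points of the set that satisfy $w_i^\top s=1$ and arrive by time $1/2$.

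W.h.p. the $n$th arrival occurs between times $1/2$ and $2$. On this event, **every $W$ certified by $\omega$ is a sharp local minimizer of (1)**. Indeed, $W$ is feasible, and the gradient of the objective has rows $-v_i^\top$. The second condition gives $-\sum_iv_i^\top(w_i'-w_i)\ge\kappa\|W'-W\|$ for some $\kappa>0$ and all feasible $W'$.

### 3.1 CONSTRUCTION DETAILS

Let $\Lambda(t)$ be the cumulant generating function of one entry. It is even and smooth, with $0<\Lambda''\le1$ and $\Lambda''(t)=\sigma^2+O(t^2)$. For $\theta\in\mathbb R^k$ put
$$\Lambda(\theta)=\sum_a\Lambda(\theta_a),\quad d\mu_\theta=e^{\theta^\top s-\Lambda(\theta)}d\mu,\quad m(\theta)=\nabla\Lambda(\theta),\quad I(\theta)=\theta^\top m(\theta)-\Lambda(\theta).$$
Thus $\mu_\theta$ is a product measure with mean $m(\theta)$, and $\|m(\theta)\|\le\|\theta\|$.

For $\|\theta\|_\infty\le1$ and unit $u$, the variable $u^\top(s-m(\theta))$ is centered under $\mu_\theta$. Its variance is at least $c$ and its fourth moment is at most $C$. Applying the Paley–Zygmund inequality to its positive part gives $\beta=\beta(p)>0$ with
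$$\mu_\theta\{u^\top(s-m(\theta))\ge2\beta\}\ge3\beta.\tag{5}$$
Set $\delta=\beta/40$ and $\eta=1/k$, and define $\ell$ by $e^\ell\sqrt\ell=n/k$. We work in the range $C\log k\le\ell\le k/\sqrt{\log k}$ with $C$ large. There $\ell=\log n-O(\log k)$.

Fix a constant $D$, on which $c,C$ may depend. Consider a unit vector $q$ with
$$\|q\|_8\le Dk^{-3/8},\qquad\sqrt\ell\,\|q\|_\infty\le(\log k)^{-1/5}.\tag{6}$$
Define $\tau>0$ by $I(\tau q)=\ell$, and put $\theta=\tau q$, $m=m(\theta)$ and $b=\theta^\top m$. Since $\|q\|_4^4\le C/k$, Taylor expansion shows that $\tau$ exists and that
$$\sigma\tau=\sqrt{2\ell}\,(1+O(\ell/k)),\qquad b=2\ell\,(1+O(\ell/k)).\tag{7}$$
Call an orthogonal matrix $Q$ *admissible* if each row satisfies (6) and
$$\operatorname{dist}(m,\mathbb Rq)\le\delta.\tag{8}$$

Given an admissible $Q$, perform the following steps independently for each row. We omit the row index $i$ when possible.

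1. Draw $\zeta\sim N(0,\delta^2I/k)$ conditioned on $\|\zeta\|\le2\delta$ and $|\zeta^\top m|\le1$. Put $\bar\theta=\theta+\zeta$. The conditioning event has probability at least $1/2$, because $\|m\|=o(\sqrt k)$.
2. Form the slabs $T=\{s:|\theta^\top s-b|\le4\}$ and $F=\{s:b-\eta\le\bar\theta^\top s\le b\}$.
3. Draw a *pool* $P$ of $M=C_0k$ independent points from $\mu_\theta(\cdot\mid F\cap T)$, with independent uniform times in $[0,1/2]$. Here $C_0$ is a large integer depending on $\beta$.

The following lemmas hold uniformly over admissible matrices. Their proofs are in §B.

**Lemma 3.1.** *W.h.p. there are vectors $\vartheta_i$ with $\|\vartheta_i-\bar\theta_i\|\le3\eta/\beta$ and $k$-point sets $\Xi_i\subset P_i$ with the following properties. The set $\Xi=\bigcup_i\Xi_i$ certifies the matrix $W$ with rows $\vartheta_i^\top/b_i$, and $\Xi_i$ serves row $i$. Moreover $\Xi_i=\Xi\cap T_i$, and*
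$$W=\operatorname{diag}(\tau_i/b_i)(Q+E),\qquad\|E\|\le C/\sqrt\ell.\tag{9}$$

The planting returns the first such choice of subsets in a fixed order, and fails if there is none. Since $Q$ and $\Xi$ determine $W$, we may set $B_\Xi=\{s:\|Ws\|_\infty>1\}$.

Write $L_Q$ for the resulting function $L$. We choose the density $f$ to vanish on tuples that lack the properties in Lemma 3.1. Then $L_Q(\omega)>0$ implies that $\omega$ certifies a matrix of the form (9).

**Lemma 3.2.** *This planting is dominated by $\phi_Q=C\sum_i1_{T_i}$.*

A *cap in direction $\pm q$* is a set $\{s:\pm(\theta+\zeta')^\top s\ge b-4\}$ with $\|\zeta'\|\le3\delta$ and $|\zeta'^\top m|\le2$. Each $T_i$ lies in a cap in direction $q_i$. The region $B_\Xi$ lies in a union of $2k$ caps, one in each direction $\pm q_i$.

**Lemma 3.3.** *Every cap has $\lambda$-measure at most $Ck$. There is a constant $C_1$ such that two caps whose directions are at least $\rho=C_1\sqrt{\log k/\ell}$ apart intersect in $\lambda$-measure at most $k^{-3}$.*

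It remains to randomize $Q$. Call a matrix *flat* if, within each row, all nonzero entries have the same magnitude.

**Lemma 3.4.** *For every $D_0$ there are $D$ and $c_1>0$ with the following property. Let $H$ be orthogonal with rows satisfying $\|h_i\|_8\le D_0k^{-3/8}$, and let $0<\epsilon\le c_1$. Suppose that either*

*(i) $\ell^{3/2}\le c_1k$, or*

*(ii) $H$ is flat and $\epsilon\ell^{3/2}\le c_1k$.*

*Then there is a sub-probability measure $\pi$ of mass $1-o(1)$ on admissible matrices with $\|Q-H\|\le3\epsilon$, such that for all $\mathcal I\subset\{1,\dots,k\}$, vectors $y_i$ and $r>0$,*
$$\pi\{\|q_i-y_i\|\le r\text{ for all }i\in\mathcal I\}\le(Cr/\epsilon)^{|\mathcal I|(k-1)/2}.\tag{10}$$

### 3.2 COUNTING THE LOCAL MINIMA

**Theorem 3.5.** *For every $p\in[0,1)$ there are $c,C>0$ such that each of the following holds w.h.p.*

*(a) If $k^C\le n\le\exp(ck/\sqrt{\log k})$, the number of sharp local minimizers of (1) with $\|W\|\le C/\sqrt{\log n}$ is at least (2). All of them are spurious.*

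*(b) If $n\ge2k$, there are at most $(C\log n)^{3k^2/2}$ strict local minimizers.*

*(c) If $k^C\le n\le\exp(ck^{2/3})$ and $H$ is a Haar orthogonal matrix independent of the data, some spurious sharp local minimizer satisfies*
$$\|\sigma\sqrt{2\log n}\,W-H\|\le C\sqrt{\log k/\log n}.$$

*Proof.* Part (b) is proved in §C. For the other parts, take $H,\epsilon,\pi$ as in Lemma 3.4, with $\epsilon\ge C_2\rho$ for a large constant $C_2$. Put $L=\int L_Q\,d\pi(Q)$. Lemma 3.1 gives $\mathbb EL=1-o(1)$.

For $Q,Q'$ drawn from $\pi$, let $K$ be the number of indices $i$ with $\|q_i-q_i'\|\le\rho$. Both matrices are within $3\epsilon$ of $H$, and we may take $c_1$ small. So all other pairs of signed rows are more than $\rho$ apart. Theorem 2.1 and Lemmas 3.2 and 3.3 give
$$\mathbb E[L_QL_{Q'}]\le\exp(C/k+CkK).\tag{11}$$
Sum over the possible sets of close indices and use (10). For $C_2$ large enough,
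$$\mathbb EL^2\le e^{C/k}\Big(1+e^{Ck}(C\rho/\epsilon)^{(k-1)/2}\Big)^k=1+o(1).$$
Hence $L\ge1/2$ w.h.p.

Taking $Q'=Q$ in (11), Markov's inequality gives $\int L_Q^2\,d\pi\le e^{Ck^2}$ w.h.p. By Cauchy–Schwarz,
$$\pi\{Q:L_Q(\omega)>0\}\ge L^2\Big/\int L_Q^2\,d\pi\ge e^{-Ck^2}.$$
Each such $Q$ comes with a certified $W$. By (9), the normalized rows of $W$ are within $C/\sqrt\ell$ of the rows of $Q$. By (10), one $W$ accounts for $\pi$-measure at most $(C/(\epsilon\sqrt\ell))^{k(k-1)/2}$. Thus w.h.p. there are at least
$$(c\,\epsilon\sqrt\ell)^{k(k-1)/2}\tag{12}$$
sharp local minimizers. By (7) and (9), they satisfy
$$\|\sigma\sqrt{2\ell}\,W-H\|\le4\epsilon+C\ell/k\le1/2.\tag{13}$$
Distinct signed rows of $H$ are at least $\sqrt2$ apart, so no two of these minimizers differ by a signed permutation. They are spurious because $|\det W|<1$, whereas the identity is feasible.

For (c), the rows of a Haar matrix w.h.p. satisfy the hypothesis of Lemma 3.4 (see §B.5). Use case (i) with $\epsilon=C_2\rho$. The claim follows from (13), since $\ell/k\le\ell^{-1/2}$ and $\ell=\log n-O(\log k)$.

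For (a), use case (ii) with $\epsilon=c_1\min\{1,k/\ell^{3/2}\}$. The stated range of $n$ ensures $\epsilon\ge C_2\rho$, and (12) becomes (2). It remains to find a flat $H$ with at least $ck$ nonzero entries per row. We use three classical facts.

- For every odd prime $r$, there is a flat orthogonal matrix of order $r+1$ with $r$ nonzero entries per row (Paley, 1933).
- For every prime power $r$, there is one of order $r^2+r+1$ with $r^2$ nonzero entries per row (Seberry Wallis & Whiteman, 1975).
- Every large odd integer is a sum of three asymptotically equal primes (Haselgrove, 1951).

For even $k$, write $k-3$ as such a sum and take the direct sum of three Paley blocks. For odd $k$, first split off a block of odd order $r^2+r+1\in[k/20,k/2]$, with $r$ a power of $3$. □

## 4 CONSEQUENCES FOR ALGORITHMS

Let $W$ be one of the minimizers constructed above. We consider the three methods compared by Anonymous (n.d.).

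**Block coordinate descent and Frank–Wolfe.** For every $v$ near $v_i$, the vector $w_i$ is the unique maximizer of $v^\top w$ over feasible rows. From any feasible point close enough to $W$, block coordinate descent therefore reaches $W$ in one sweep and stays there. Frank–Wolfe does so in one step, because sharpness makes the Armijo rule accept the unit step.

**Linearized ADMM.** Let $Y\in\mathbb R^{k\times n}$ hold the coefficients in the certificate, so that $YX^\top=W^{-\top}$. Substitution shows that $(W,S,U)=(W,WX,-\gamma Y)$ is a fixed point of that paper's iteration for every step size $\gamma$.

Since $\log|\det W|\le-k$, this point satisfies the initialization condition of that paper's Theorem 3.1, which places no restriction on $U_0$. That theorem therefore fails as stated, on typical data with $p=1/2$ in the range of Theorem 3.5(a).

## 5 CONCLUSION

For $0<p<1$, the global optimum of BCA is correct after $O(k)$ samples, while spurious local minima last until $n=\exp(k^{1-o(1)})$. No polynomial sample size makes the population landscape a valid guide to the empirical one.

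A factor $\sqrt{\log k}$ separates our upper and lower exponents for this threshold. The construction does not cover $n<k^C$, binary sources ($p=1$), or the nonnegative and admixture models. It also does not bound the probability that a randomly initialized algorithm is trapped.

# SUPPLEMENTAL MATERIAL

## A RELATED WORKS

### A.1 LANDSCAPES

The closest result is that of Pham & Vrins (2006), who rule out spurious optima when the ranges of the outputs are known exactly. Theorem 3.5 shows that this property needs nearly exponentially many samples. Dean et al. (2018) study (1) for binary sources, with guarantees for $k\le4$ and experiments in higher dimensions.

Mei et al. (2018) and Sun et al. (2015) transfer population landscapes to polynomially many samples for other objectives. Moment methods learn a parallelotope in polynomial time (Frieze et al., 1996). The obstruction found here is therefore specific to the formulation (1).

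### A.2 RANDOM POLYTOPES AND PLANTING

The use of exponential tilting for random polytopes in the cube comes from Dyer et al. (1992) and Bárány & Pór (2001). With it, Gatzouras et al. (2004) obtain $(c\log n/\log k)^{k/2}$ facets for random sign vectors. A facet corresponds to one candidate row in (1). A local minimum needs $k$ facets that satisfy coupled optimality conditions.

Montanari et al. (2021) study the norm of a single feasible row under Gaussian data by the second moment method. The planting strategy follows Achlioptas & Coja-Oghlan (2008) and Mossel et al. (2022). Lemma B.1 uses the smoothing method of Stone (1965).

## B PROOFS OF LEMMAS 3.1–3.4

We use two standard results.

- **Net theorem** (Blumer et al., 1989). For each $\beta>0$ there is $C_\beta$ such that, with probability at least $1-e^{-k}$, a sample of at least $C_\beta k$ independent points from a law on $\mathbb R^k$ meets every half-space of mass at least $\beta$.
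- **Convex concentration** (Talagrand, 1995). A convex $1$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by more than $t$ with probability at most $4e^{-t^2/16}$.

Bounding the Gaussian density by its maximum also gives, for any ball $\mathcal B\subset\mathbb R^d$ of radius $r$,
$$N(0,s^2I_d)(\mathcal B)\le\big(er^2/(ds^2)\big)^{d/2}.\tag{14}$$

By (6) and Paley–Zygmund, at least $ck$ entries of $q$ have magnitude at least $1/\sqrt{2k}$. Call these positions *heavy*. Every unit vector within $o(1)$ of $q$ then satisfies the hypothesis on $\bar q$ below.

### B.1 A LOCAL LIMIT LEMMA

**Lemma B.1.** *Let $\bar q$ be a unit vector with $\|\bar q\|_\infty=o(1)$ and at least $ck$ entries of magnitude at least $1/(2\sqrt k)$. Let $\|\theta\|_\infty\le1$, $s\sim\mu_\theta$ and $\xi=s-m(\theta)$. Let $J$ be an interval of length $|J|\ge k^{-2}$.*

*(a) $\mathbb P(\bar q^\top\xi\in J)\le C|J|$.*

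*(b) Suppose that $\|\theta\|_\infty$ and both endpoints of $J$ are $o(1)$. Then $\mathbb P(\bar q^\top\xi\in J)\sim|J|/\sqrt{2\pi\sigma^2}$. Uniformly over unit $u\perp\bar q$, conditioning on this event changes the law of $u^\top\xi$ by $o(1)$ in Lévy distance.*

*Proof.* It suffices to treat an arbitrary sequence of vectors $u$. Put $\chi(a,t)=\mathbb Ee^{\mathrm i(a\bar q+tu)^\top\xi}$.

The law of each coordinate of $s$ dominates a constant multiple of the uniform law. Its characteristic function at $y$ therefore has modulus at most $e^{-c\min(y^2,1)}$. At least half of the $ck$ large positions of $\bar q$ have $|u_j|\le C/\sqrt k$. Hence
$$|\chi(a,t)|\le e^{-c\min(a^2,k)}\qquad\text{for }|a|\ge C|t|.\tag{15}$$

Write $J=[x,x+|J|]$. Let $\psi$ be continuous and integrable, with compactly supported Fourier transform. Inversion gives
$$\frac1{|J|}\mathbb E\Big[\psi\Big(\frac{\bar q^\top\xi-x}{|J|}\Big)e^{\mathrm itu^\top\xi}\Big]=\frac1{2\pi}\int\hat\psi(|J|a)\,e^{-\mathrm iax}\chi(a,t)\,da.\tag{16}$$
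For fixed $t$, the range $|a|\ge\sqrt k$ contributes $O(k^2e^{-ck})$. Taking $t=0$ and $\psi\ge1_{[0,1]}$ proves (a).

For (b), let $\mathcal J=\{j:|u_j|^2>\|\bar q\|_\infty\}$. Then $\|\bar q_{\mathcal J}\|^2\le\|\bar q\|_\infty\to0$. Outside $\mathcal J$, all coefficients tend to zero, all variances tend to $\sigma^2$, and the inner product of $\bar q$ and $u$ tends to zero. Expanding those factors to second order gives, for fixed $a$ and $t$,
$$\chi(a,t)=e^{-\sigma^2a^2/2}\chi(0,t)+o(1).$$
By (15) and dominated convergence, (16) equals $(2\pi\sigma^2)^{-1/2}\chi(0,t)\int\psi+o(1)$.

There are such functions $\psi_-\le1_{[0,1]}\le\psi_+$ with $\int(\psi_+-\psi_-)$ arbitrarily small (Vaaler, 1985). The same limit therefore holds for $\psi=1_{[0,1]}$. This gives the probability, and shows that the conditional characteristic function is $\chi(0,t)+o(1)$. Tightness and Lévy's continuity theorem finish the proof. □

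### B.2 PROOF OF LEMMA 3.1

**The pool distribution.** Let $\bar q=\bar\theta/\|\bar\theta\|$ and $\xi=s-m$. The slab $F$ confines $\bar\theta^\top\xi$ to an interval of length $\eta$ inside $[-2,2]$, so Lemma B.1(b) applies.

Let $\zeta_\perp$ be the component of $\zeta$ orthogonal to $\bar q$. On $F\setminus T$ we have $|\zeta_\perp^\top\xi|>1$. Chebyshev's inequality and Lemma B.1(b) give $\mu_\theta(T^c\mid F)\le16\delta^2+o(1)\le\beta$. Together with (5), this yields
$$\mu_\theta(F\cap T)\ge c\eta/\sqrt\ell,\qquad\mu_\theta(u^\top\xi\ge\beta\mid F\cap T)\ge\beta\quad\text{for all unit }u\perp\bar q.\tag{17}$$
In particular, the pool distribution is at most $k^2\mu_\theta$.

**Typical pools.** For a small constant $c_2$, the following hold w.h.p. for all rows.

- **(P1)** For every unit $u\perp\bar q_i$, some $x\in P_i$ has $u^\top(x-m_i)\ge\beta$.
- **(P2)** Each point of $P_i$ is at distance at least $c\sqrt k$ from the span of any $c_2k$ or fewer of the others.
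- **(P3)** If $x\in P_i$ and $j\ne i$, then $|\theta_j^\top x|$ and $|\bar\theta_j^\top x|$ are at most $b_j/2$.
- **(P4)** Each $x\in P_i$ has at least $ck$ entries in $(-1,1)$ at heavy positions of $q_i$.
- **(P5)** The matrix with rows $\zeta_i^\top$ has norm at most $4\delta$.

Property (P1) follows from (17) and the net theorem.

For (P2), the squared distance from $s\sim\mu_\theta$ to a fixed subspace of dimension at most $k/2$ has mean at least $ck$. By convex concentration, the distance is below a small multiple of $\sqrt k$ with probability at most $Ce^{-ck}$. For small $c_2$, this outweighs the factor $k^3M\binom M{\lfloor c_2k\rfloor}$ in the union bound.

For (P3), condition on the $\zeta_j$. By (8), both linear forms have mean $O(\sqrt\ell)$ under $\mu_{\theta_i}$, whereas $b_j\sim2\ell$. Hoeffding's inequality bounds each failure probability by $2k^2e^{-c\ell}$, and $\ell\ge C\log k$.

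Property (P4) follows from Chernoff's bound.

For (P5), a standard Gaussian $k\times k$ matrix has norm above $4\sqrt k$ with probability at most $e^{-2k}$. The conditioning costs a factor of at most $2^k$.

We assume (P1)–(P5) from now on, and also declare the planting a failure if any of them is violated.

**A restricted maximization.** Maximize $|\det\Theta|$ over matrices whose rows satisfy
$$\vartheta_i^\top x\le b_i\ \text{ for all }x\in P_i,\qquad\|\vartheta_i-\bar\theta_i\|\le3\eta/\beta.$$
The rows $\bar\theta_i$ are feasible. By (P5) and $\eta\sqrt k\to0$, every feasible matrix has the form $\operatorname{diag}(\tau_i)(Q+E)$ with $\|E\|\le5\delta/\min_i\tau_i$. This proves (9).

The determinant has constant sign on the feasible set and is linear in each row. We can therefore choose a maximizer whose rows are extreme points of their feasible sets.

Fix a row. Let $\tilde v$ be the corresponding column of $(Q+E)^{-1}$, multiplied by $m^\top q\in(0,\tau]$. It is a positive multiple of $v_i$. By (7) and (8), $\|\tilde v-m\|\le7\delta$.

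Put $d=\vartheta-\bar\theta=\alpha\bar q+d_\perp$ with $d_\perp\perp\bar q$. Optimality gives $\tilde v^\top d\ge0$, so $m^\top d\ge-7\delta\|d\|$. Also $\operatorname{dist}(m,\mathbb R\bar q)\le3\delta$, by (8) and $\|\zeta\|\le2\delta$. Hence
$$m^\top d\ge|m^\top d|-14\delta\|d\|\ge(m^\top\bar q)|\alpha|-17\delta\|d\|.$$
By (P1), choose $x\in P$ with $d_\perp^\top(x-m)\ge\beta\|d_\perp\|$. We have $|\bar q^\top(x-m)|\le1$ and $m^\top\bar q\ge2$. Since $x\in F$ and $\vartheta$ is feasible,
$$\eta\ge d^\top x\ge|\alpha|+\beta\|d_\perp\|-17\delta\|d\|\ge\beta\|d\|/2.$$
The ball constraint is therefore inactive.

So $\vartheta$ is a vertex of the polyhedron defined by the pool, and it maximizes $\tilde v^\top\vartheta$ there. By linear programming duality and Carathéodory's theorem, $v_i$ is a nonnegative combination of $k$ linearly independent active points. Let these form $\Xi_i$. Property (P3) and $\eta\sqrt k\to0$ give $\Xi_i=\Xi\cap T_i$ and $\|Wx\|_\infty\le1$ on $\Xi$.

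**Positivity of the coefficients.** Given the $\zeta_i$, the pools are absolutely continuous with respect to a product of copies of $\mu$. There are finitely many choices of subsets. It thus suffices to consider independent matrices $X_1,\dots,X_k$, each with $k$ independent columns from $\mu$. Condition on the positions and values of their $\pm1$ entries, and call the other entries free.

Call $X_j$ *regular* if it is invertible and each column has a free entry at a position where $w_j=X_j^{-\top}\mathbf 1$ is nonzero. Varying that entry in column $l$ moves $w_j$ in the direction $X_j^{-\top}e_l$. These directions span $\mathbb R^k$. So the law of $w_j$, restricted to regular $X_j$, is absolutely continuous.

Suppose all $X_j$ are regular, and let $y\ne0$ be orthogonal to all columns of $X_i$ except one. By independence, almost surely $y\notin\operatorname{span}\{w_j:j\ne i\}=v_i^\perp$. Thus $y^\top v_i\ne0$, and the coefficient of the remaining column is nonzero.

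Finally, $\|\vartheta_i-\tau_iq_i\|\le3\delta$, so $\vartheta_i$ vanishes at only $O(k/\ell)=o(k)$ heavy positions. By (P4), the selected matrices are regular. □

### B.3 PROOF OF LEMMA 3.2

On $T$ we have $e^{\ell-4}\le d\mu_\theta/d\mu\le e^{\ell+4}$. By (17) and the definition of $\ell$, a timed pool point has conditional density at most $C(\eta k)^{-1}1_{F\cap T}$ with respect to $\lambda$, given $\zeta$. Lemma B.1(a) gives $\lambda(T)\le Ck$.

We define a class of *eligible* ordered $j$-tuples from a single pool, and bound the density of its mean counting measure.

**Case $1\le j\le c_2k$.** A tuple $y$ is eligible if its Gram determinant is at least $(c\sqrt k)^{2j}$, with $c$ from (P2). For a fixed such $y$, the vector $(\zeta^\top y_l)_{l\le j}$ has density at most $C^j$. So all $y_l$ lie in $F$ with probability at most $(C\eta)^j$. The mean density of eligible tuples is at most
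$$M^j\Big(\frac C{\eta k}\Big)^j(C\eta)^j\prod_l1_T(y_l)\le C^j\prod_l1_T(y_l).\tag{18}$$

**Case $j=k$.** A tuple is eligible if it is linearly independent and the solution of $\vartheta^\top y_l=b$, $l\le k$, lies within $3\eta/\beta$ of $\bar\theta$. For fixed $y$, this has probability at most $(C\eta)^k$ by (14). So (18) holds again.

**Case $c_2k<j<k$.** A tuple is eligible if it extends to an eligible $k$-tuple in the pool. It then has at least $(k-j)!$ such extensions. The mean density, supported on $T^j$, is at most
$$C^k\lambda(T)^{k-j}/(k-j)!\le C^ke^{\lambda(T)}.$$
Since $j>c_2k$, this gives (18) with a larger constant.

On success, every tuple of distinct points of $\Xi_i$ is eligible. Eligibility depends only on $(\zeta_i,P_i)$, and these pairs are independent. We may therefore multiply the bounds (18) over the rows. Summing over all assignments of the entries of a tuple to rows proves (3). □

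### B.4 PROOF OF LEMMA 3.3

Write the cap as $\mathcal H=\{\vartheta^\top s\ge b-4\}$, absorbing the sign into $\vartheta$. Then $\|\vartheta\|_\infty\le1$. Since $\Lambda$ is even and $\Lambda''\le1$,
$$\Lambda(\vartheta)\le\Lambda(\theta)+3=b-\ell+3.$$
Change measure to $\mu_\vartheta$, and cut $\mathcal H$ into slabs on which $\vartheta^\top s$ varies by $1$. Lemma B.1(a) gives
$$\mu(\mathcal H)\le e^{7-\ell}\sum_{j\ge0}e^{-j}\,C/\sqrt\ell\le Ck/n.$$

For two caps, use Chernoff's bound and the strong convexity of $\Lambda$ on $[-1,1]^k$:
$$\mu(\mathcal H\cap\mathcal H')\le\exp\Big(\Lambda\Big(\frac{\vartheta+\vartheta'}2\Big)-\frac{b+b'}2+4\Big)\le\exp\big(7-\ell-c\|\vartheta-\vartheta'\|^2\big).$$
If their directions are at least $\rho$ apart, then $\|\vartheta-\vartheta'\|\ge\sqrt{\tau\tau'}\rho-6\delta\ge cC_1\sqrt{\log k}$. Since $ne^{-\ell}=k\sqrt\ell\le k^{3/2}$, the claim follows for large $C_1$. □

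### B.5 PROOF OF LEMMA 3.4

Let $\Omega$ be skew-symmetric with independent $N(0,\epsilon^2/k)$ entries above the diagonal, and set $Q=e^\Omega H$. W.h.p. $\|\Omega\|\le3\epsilon$, and then $\|Q-H\|\le3\epsilon$.

The law of $\Omega$ is invariant under orthogonal conjugation. So the component of $q_i$ orthogonal to $h_i$ has a uniform direction in $h_i^\perp$.

A uniform unit vector in $\mathbb R^k$, or in a fixed hyperplane, has $\ell_8$ norm at most $Ck^{-3/8}$ except with probability $O(k^{-2})$. To see this, represent it by a standard Gaussian vector $g$ and apply a fourth moment bound to $\sum_a(g_a^8-\mathbb Eg_a^8)$. The removed normal component has length at most $k^{1/8}$ with higher probability still. Thus w.h.p.
$$\|q_i-h_i\|_8\le C\epsilon k^{-3/8}\quad\text{for all }i.$$
Let $\pi$ be the law of $Q$ restricted to these events.

**Admissibility.** The first part of (6) is immediate. In case (i), the second part follows from $\sqrt\ell\le k^{1/3}$. In case (ii), it follows from $\|h_i\|_\infty\le C/\sqrt k$, $\ell\le k/\sqrt{\log k}$ and $\epsilon\sqrt\ell\le k^{1/3}$.

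For (8), write $\Lambda'(t)=\sigma^2t+R(t)$, where $R$ is odd and $|R'(t)|\le Ct^2$. We apply $R$ entrywise and use $\|\cdot\|_6\le k^{1/24}\|\cdot\|_8$. In case (i),
$$\operatorname{dist}(m,\mathbb Rq)\le\|R(\tau q)\|\le C\tau^3\|q\|_6^3\le C\ell^{3/2}/k.$$
In case (ii), flatness makes $R(\tau h)$ a multiple of $h$. Hölder's inequality then gives
$$\operatorname{dist}(m,\mathbb Rq)\le\|R(\tau q)-R(\tau h)\|+\|R(\tau h)\|\,\|q-h\|\le C\epsilon\ell^{3/2}/k.$$
Both bounds are at most $\delta$ when $c_1$ is small.

**The bound (10).** Fix the entries of $\Omega$ whose two indices both lie outside $\mathcal I$. There remain $d\ge|\mathcal I|(k-1)/2$ independent entries.

Let $\Omega$ and $\Omega'$ be two completions in the event, and put $\Delta=\Omega-\Omega'$. The rows of $\Delta$ in $\mathcal I$ have Frobenius norm at least $\|\Delta\|_F/\sqrt2$. The exponential series gives
$$\|e^\Omega-e^{\Omega'}-\Delta\|_F\le(e^{3\epsilon}-1)\|\Delta\|_F\le\|\Delta\|_F/5.$$
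The rows of $e^\Omega-e^{\Omega'}$ in $\mathcal I$ each have norm at most $2r$, so $\|\Delta\|_F\le4r\sqrt{|\mathcal I|}$.

The free entries therefore lie in a ball of this radius. By (14), its probability is at most $(Cr/\epsilon)^d$. This proves (10) when $Cr\le\epsilon$, and otherwise (10) is trivial. □

## C THE UPPER BOUND

The determinant is linear in each row. Hence every row of a strict local minimizer is a vertex of $\mathcal K=\{w:\|w^\top S_\natural\|_\infty\le1\}$. By Markov's inequality, Theorem 3.5(b) follows if $\mathcal K$ has at most $(C\log n)^{3k/2}$ vertices in expectation. Since $\mathcal K$ contains the $\ell_1$ ball, at most $2k$ vertices have $\|w\|_1\le1$.

Let $\Lambda^*$ be the convex conjugate of $\Lambda$. We claim that if $\|w\|_1>1$ and $w^\top x=1$, then
$$\mu\{w^\top s>1\}\ge c\,e^{-\Lambda^*(x)}\big/\sqrt{1+\Lambda^*(x)}.\tag{19}$$

First consider one coordinate under the tilt $t$. The variable $z=t(s-\Lambda'(t))$ satisfies
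$$\mathbb E|z|^3\le C\,\mathbb Ez^2,\qquad\mathbb Ez^2\le C\min(t^2,1)\le C\,(t\Lambda'(t)-\Lambda(t)).\tag{20}$$
This is clear for $|t|\le1$, and by symmetry we may otherwise take $t>1$. Then, with some probability $a_t$, the variable $t(1-s)$ is a standard exponential truncated to $[0,2t]$. It equals $2t$ with probability at most $Cte^{-2t}a_t$, and is zero otherwise. Its variance is at least $ca_t$, and its second and third moments are at most $Ca_t$. This proves (20).

Fix a large constant $A$. As $t\to\infty$, $w^\top m(tw)\to\|w\|_1>1$. So we can choose $t>0$ with $t(w^\top m(tw)-1)=A$. Put $\theta=tw$ and $Z=\theta^\top(s-m(\theta))$. Under $\mu_\theta$, the variance $V$ of $Z$ is at most $CI(\theta)$ by (20).

If $\sqrt V<A/2$, Chebyshev's inequality gives $\mu_\theta\{|Z|<A\}\ge3/4$. Otherwise, the Berry–Esseen theorem and (20) give
$$\mu_\theta\{|Z|<A\}\ge(cA-C)/\sqrt V\ge1/\sqrt V.$$
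On this event, $w^\top s>1$ and $d\mu/d\mu_\theta\ge e^{-I(\theta)-A}$. Finally, $\Lambda^*(x)\ge t-\Lambda(\theta)=I(\theta)-A$. This proves (19).

A vertex is determined by $k$ linearly independent signed samples lying on $w^\top s=1$. Fix one of the $2^k\binom nk$ choices of signed samples. Let $\bar x$ be their average and $Y=\Lambda^*(\bar x)$.

Apply (19) and the inequality $e^{-y}\le k!/y^k$ to the other $n-k$ samples, using the trivial bound when $Y>\log n$. The expected number of vertices is then at most
$$2k+(C\sqrt{\log n})^k\,\mathbb E\,e^{k\min(Y,\log n)}.$$
The variable $kY$ is a sum of $k$ independent terms $k\Lambda^*(\bar x_a)$. By Chernoff's bound, each exceeds $y$ with probability at most $2e^{-y}$. With $\gamma=1/\log n$, it follows that
$$\mathbb E\,e^{k\min(Y,\log n)}\le e^k\,\mathbb E\,e^{(1-\gamma)kY}\le(2e\log n)^k.$$
This proves Theorem 3.5(b). □

## D PROOF OF PROPOSITION 1.1

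Let $w$ have at least two nonzero entries. We show that $\mu\{w^\top s>\|w\|\}\ge c$.

For a large constant $r$, let $u$ retain the $r$ entries of $w$ that are largest in magnitude. Let $a$ be the smallest of these magnitudes, and put $u'=w-u$. With probability at least $(p/2)^r$ we have $u^\top s=\|u\|_1$. Independently of this:

- If $u'=0$ or $\|u'\|^2<r(r-1)a^2$, then $\|u\|_1>\|w\|$, and $u'^\top s\ge0$ with probability at least $1/2$.
- Otherwise $\|u'\|_\infty\le\|u'\|/(r-1)$, and Berry–Esseen gives $u'^\top s>\|u'\|$ with probability at least $c$.

For $n\ge Ck$, the net theorem gives, w.h.p., $\|w^\top S_\natural\|_\infty>\|w\|$ for all such $w$. Also, w.h.p. every source attains magnitude $1$. Feasible rows therefore have norm at most $1$, with equality only at signed coordinate vectors. Hadamard's inequality proves the first claim.

If $n\ge k(2/p)^k$, all corners of the cube appear with probability at least $1-(2/e)^k$. The feasible rows then form the $\ell_1$ ball. At a local minimizer, $w_i$ maximizes $v_i^\top w$ over this ball. Hence $\|w_i\|_1=1$ and $v_{ij}=\operatorname{sign}w_{ij}$ on the support of $w_i$.

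If $W$ is not a signed permutation, two rows $i,i'$ are nonzero in a common position $j$. Replace them by
$$w_i+t(v_{ij}e_j-w_i),\qquad w_{i'}-t(v_{i'j}e_j-w_{i'}).$$
For small $t$ this preserves both $\ell_1$ norms and multiplies the determinant by $1+t^2$, a contradiction. □
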